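\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Making Any Equilibrium Unique in a Class of\\ Mean-field LQG Games with Hidden Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large populations with linear dynamics, a nondegenerate hidden common noise, and quadratic costs that track a linear plus bounded Lipschitz function of the state-average. Such games can have several equilibria. Assuming that one Riccati equation is solvable, we show that a sensor which reads the state-average can single out any of them, with no change to dynamics or costs. First, take any mean-field equilibrium in which the agents learn nothing about the common noise, or learn about it through a finite-valued delayed public signal. We construct a nonlinear randomized sensor, depending on the past of the common noise and of the state-average, under which this equilibrium is the only one. Along the equilibrium the sensor gives exactly the original information. The dimension and horizon are arbitrary, and no monotonicity, supermodularity, potential or stability is assumed. Second, when $N$ agents read the sensor in private white noise, all $\epsilon$-Nash equilibria obeying a uniform moment bound converge to the chosen equilibrium as $N$ and the sensor gain tend to infinity and $\epsilon\to0$. Third, an example shows that no information structure that is independent of play, public or private, can achieve this.
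\end{abstract}

\section{Introduction}

Mean-field games \cite{hmc,ll} describe a large population through one representative agent and a consistency condition. In the usual theory with common noise \cite{cdl}, every agent observes that noise. Huang and Wang \cite{HW} studied two partial information structures for linear-quadratic-Gaussian (LQG) games. In the first the common noise is hidden. In the second it is observed, and each agent has a sensor whose drift depends on the state-average. Partial observation in nonlinear mean-field games is treated in \cite{sc}, and LQG games in which actions affect the signals of other players are treated in \cite{bab}.

Once the costs depend nonlinearly on the state-average, the consistency condition may have several solutions, and one wants to know which of them will be played. An observed common noise restores uniqueness in linear-quadratic models \cite{ft}. In the cases studied in \cite{dft,cd}, letting this noise vanish selects the entropy solution of the master equation or the minimizers of the potential. See \cite{cdi} for selection by the $N$-player limit. The theory of incomplete information \cite{km} points the same way. A unique optimizer of the potential is robust to canonical elaborations \cite{ui}, and a designer of information faces additional constraints if her preferred outcome is to be the only equilibrium \cite{mot}. For nonatomic games with a concave potential, see \cite{kst}.

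This paper combines the two features of \cite{HW}: the common noise is hidden, and the sensor reads the state-average. For the class of games in (H1)--(H2) below, we prove that no equilibrium is then privileged. \emph{Every} equilibrium of the partial filtration game is the unique equilibrium for a suitable sensor, which reveals nothing along that equilibrium. This includes unstable equilibria and equilibria that do not minimize the potential. The common noise must be nondegenerate but may be arbitrarily small. The same holds for every equilibrium under a finite-valued delayed public signal.

The closest earlier work is by Koh, Sanguanmoo and Uzui \cite{ksu}. They implement the largest equilibrium of a dynamic binary-action supermodular game uniquely, using public information that is released only when aggregate play leaves its target. Earlier, Basak and Zhou \cite{bz} removed the bad equilibrium of a regime change game by repeated viability tests. We take from these papers the idea of a test that reacts to aggregate play. Their arguments rely on ordered actions and strict incentives, and they select an extreme outcome. None of these is available for an unstable equilibrium of a game in $\mathbb R^d$.

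Our mechanism is rejection sampling on Wiener space. When the state-average leaves its target, the sensor raises an alarm with a probability that depends on the hidden noise. If no alarm is raised, the posterior law of the noise is shifted so as to cancel the deviation, and the agents face almost the same problem as if nobody had deviated. The forward-backward consistency condition then yields a backward Gronwall inequality with a small remainder. For a truncation level $L$, the Gronwall factor is $e^{CL}$ and the remainder is of order $e^{-L^2/32}$. The Gaussian tail wins, and uniqueness is exact.

Section 2 formulates the problem, constructs the sensor and proves uniqueness. Section 3 treats $\epsilon$-Nash equilibria of $N$ agents with private noisy observations. Section 4 discusses small common noise and shows that dependence on the state-average cannot be dropped. Auxiliary proofs are in the Appendix.

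\section{Mean-Field LQG Games with Partial Filtration}

Fix $T>0$. Let $W,W_1,W_2,\dots$ be finite-dimensional standard Brownian motions, $V_1,V_2,\dots$ scalar ones, and $\zeta=(\zeta_0,\zeta_1,\dots)$ uniform variables on $[0,1]$, all independent. The filtration of $W_i$ is $\mathcal F^{w_i}_t$. A prime denotes transposition, $|x|_Q^2=x'Qx$, and $\|\cdot\|$ is the supremum norm on $[0,T]$. Agent $\mathcal A_i$ has the state $x_i\in\mathbb R^d$ given by
\begin{equation}\label{state}
dx_i=[Ax_i+Bu_i+\alpha x^{(N)}+m]dt+\sigma dW_i+\tilde\sigma dW,\qquad x_i(0)=x,
\end{equation}
where $x^{(N)}=\frac1N\sum_ix_i$. Its cost is
\begin{equation}\label{cost}
\mathcal J_i=\frac12\E\Big[\int_0^T\big(|x_i-f(x^{(N)})|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-g(x^{(N)}(T))|_G^2\Big].
\end{equation}
We make two assumptions.

\medskip\noindent
(H1) $A,B,\alpha,m,\sigma,\tilde\sigma,Q,R$ are bounded measurable deterministic functions. The matrices $Q,R,G$ are symmetric, $Q,G\ge0$, and $R\ge c_0I$, $\tilde\sigma\tilde\sigma'\ge c_0I$ for some $c_0>0$. Moreover $f(x)=\bar fx+f_0(x)$ and $g(x)=\bar gx+g_0(x)$, where $\bar f,\bar g$ are matrices and $f_0,g_0$ are bounded and Lipschitz.

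\medskip\noindent
(H2) With $\mathbb B=BR^{-1}B'$, the Riccati equation
\begin{equation}\label{ric}
\dot\Pi+\Pi(A+\alpha)+A'\Pi-\Pi\mathbb B\Pi+Q(I-\bar f)=0,\qquad\Pi(T)=G(I-\bar g)
\end{equation}
has a solution on $[0,T]$.

\begin{remark}
(H2) does not involve $f_0,g_0$. It holds for every $T$ when $\alpha,\bar f,\bar g$ vanish, since \eqref{ric} is then the standard Riccati equation. It also holds for every $T$ for the scalar data $\bar f=1$, $\bar g=0$ of \cite{HW}, where \eqref{ric} is a Bernoulli equation with $\Pi(T)\ge0$.
\end{remark}

\begin{definition}
A \emph{sensor} consists of a grid $t_k=kT/n$ and messages $M_0,\dots,M_{n-1}$ in a finite set $\{0,\dots,J\}$. Each $M_k$ is a Borel function of $W|_{[0,t_k]}$, of $\zeta$, and of the state-average at $t_1,\dots,t_k$. We put $M(t)=M_k$ on $[t_k,t_{k+1})$.

A \emph{finite delayed signal} is a sensor with values in $\{1,\dots,J\}$ whose message $S(t)=S(t;W,\zeta_0)$ depends only on $\zeta_0$ and $W|_{[0,(t-\Delta)^+]}$, for some $\Delta>0$.
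\end{definition}

The constant signal $S\equiv1$ gives the partial filtration structure of \cite{HW}.

We now describe the limiting game, in which $\mathcal A_i$ observes $W_i$ and $M$. A \emph{branch} is a sequence $b\in\{0,\dots,J\}^n$. A family of functions or processes indexed by branches is \emph{nonanticipating} if its restriction to $[0,t_{k+1})$ depends only on $b_0,\dots,b_k$, for every $k$. A strategy is a nonanticipating family of square integrable $\mathcal F^{w_i}$-progressive processes $u_i^b$. Its mean $v^b=\E u_i^b$ is a deterministic nonanticipating family in $L^2(0,T)$, which we call a \emph{mean control}.

Let $\Phi$ and $\Phi_0$ be the transition matrices of $A+\alpha$ and $A$. Put
\begin{equation}\label{chi}
Z[W](t)=\int_0^t\Phi(t,s)\tilde\sigma\,dW(s),\qquad
\chi^b(t)=\Phi(t,0)x+\int_0^t\Phi(t,s)(Bv^b+m)ds.
\end{equation}
The limiting state-average is $X=Z[W]+\chi^M$. When it is fed to the sensor, $M$ and $X$ are determined by induction on $k$. Let $\cH_t$ be the filtration of $M$. Let $J_i$ be the cost \eqref{cost} with $x^{(N)}$ replaced by $X$ in both \eqref{state} and \eqref{cost}.

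\medskip\noindent
\textbf{Problem (LPF).} For a given sensor, find a strategy such that $u_i=u_i^M$ minimizes $J_i$ among square integrable $\mathcal F^{w_i}_t\vee\cH_t$-progressive controls, the processes $X$ and $M$ being held fixed.

\medskip
We call a solution an \emph{equilibrium}, and we identify equilibria that produce the same processes $(u_i,X,M)$. Define
\[
p[x_i,X](t)=\int_t^T\Phi_0(s,t)'Q\big(x_i-f(X)\big)ds+\Phi_0(T,t)'G\big(x_i(T)-g(X(T))\big),
\]
and define the residual of a mean control by
\begin{equation}\label{res}
\cR(v)=\E\int_0^T\big|Rv^M+B'\E\big(p[X,X](t)\,|\,\cH_t\big)\big|dt .
\end{equation}
Let $\tilde u_i$ be the optimal control for $d\tilde x_i=(A\tilde x_i+B\tilde u_i)dt+\sigma dW_i$, $\tilde x_i(0)=0$, under the cost \eqref{cost} with $f=g=0$. It is a centered Gaussian process. The consistency condition is as follows.

\begin{lemma}\label{cons}
Let \emph{(H1)--(H2)} hold.

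\emph{(i)} A strategy is an equilibrium if and only if $\cR(v)=0$ and $u_i=v^M+\tilde u_i$.

\emph{(ii)} There is a functional $\Psi(t,X)=K(t)X(t)+F(t,X)$, not depending on $\tilde\sigma$ or on the sensor, such that for every sensor and every mean control
\begin{equation}\label{dec}
C^{-1}\cR(v)\le\E\int_0^T\big|v^M(t)-\E(\Psi(t,X)\,|\,\cH_t)\big|dt\le C\cR(v).
\end{equation}
Here $|K|,|F|\le C$ and $|F(t,X)-F(t,Y)|\le C\sup_{s\ge t}|X(s)-Y(s)|$, with $C$ depending only on the data.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

Fix a finite delayed signal $S$ and an equilibrium for it, denoted by $(u_i^\circ,v^\circ,\chi^\circ,X^\circ)$. We use a grid of step $\tau=T/n$ that refines the grid of $S$. A \emph{node} of level $j$ is a sequence $b=(b_0,\dots,b_j)$ for which
\[
E_b^\circ=\{S(t_k)=b_k,\ 0\le k\le j\}
\]
has positive probability. A \emph{leaf} is a node of level $n-1$. The smallest probability $p_0$ of a node does not depend on the refinement, and each level has at most $1/p_0$ nodes. By Lemma \ref{cons},
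\begin{equation}\label{target}
v^{\circ b}(t)=\E(\Psi(t,X^\circ)\,|\,E_b^\circ),\qquad t\in[t_j,t_{j+1}),
\end{equation}
at each node of level $j$. We set $v^{\circ b}=0$ as soon as the history is not a node, so $v^\circ$ is bounded. We write $X^\circ[w]$ for the path $X^\circ$ evaluated at the noise path $w$, with the same $\zeta_0$.

For $1\le k<n$ let $I_k=[(t_k-\Delta)^+,t_k]$, and put
\[
\Sigma_k=\int_{I_k}\Phi(t_k,s)\tilde\sigma\tilde\sigma'\Phi(t_k,s)'ds,\qquad
\psi_k(s)=\Sigma_k^{-1/2}\Phi(t_k,s)\tilde\sigma(s)\mathbf 1_{I_k}(s).
\]
Then $\int\psi_k\psi_k'ds=I$, and $\Sigma_k\ge C^{-1}t_kI$ with $C$ independent of $n$.

\medskip\noindent
\textbf{The sensor.} Fix $L\ge1$. Start with $M_0=S(0)$, $W^0=W$ and $D_0=0$. The message $0$ is an alarm, and once sent it is repeated until $T$. If no alarm has been sent before $t_k$, the sensor reads the state-average $X(t_k)$ and computes
\begin{equation}\label{sens1}
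\left\{\begin{aligned}
&D_k=X(t_k)-Z[W](t_k)-\chi^{\circ M}(t_k),\\
&e_k=\Sigma_k^{-1/2}\big(D_k-\Phi(t_k,t_{k-1})D_{k-1}\big),\qquad h_k(t)=\int_0^t\psi_k(s)'e_k\,ds,\\
&W^k=W^{k-1}+h_k,\qquad z_k=\int_{I_k}\psi_k\,dW^k .
\end{aligned}\right.
\end{equation}
Note that $\chi^{\circ M}(t_k)$ involves only $M_0,\dots,M_{k-1}$. The sensor then sends
\begin{equation}\label{sens2}
M_k=\begin{cases}S(t_k;W^k,\zeta_0)&\text{if }\zeta_k\le\exp(-e_k'z_k-L|e_k|),\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The path $W^k$ is a noise path that would have produced the observed value $X(t_k)$ if nobody had deviated.

\begin{theorem}\label{main}
Let \emph{(H1)--(H2)} hold. Let $S$ be any finite delayed signal, possibly constant, and let $(u_i^\circ,X^\circ)$ be any equilibrium of \emph{(\textbf{LPF})} for $S$. There are $L$ and $n$ such that \emph{(\textbf{LPF})} with the sensor \eqref{sens1}--\eqref{sens2} has exactly one equilibrium. In this equilibrium
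\[
M=S,\qquad X=X^\circ,\qquad u_i=u_i^\circ .
\]
\end{theorem}

The proof rests on two lemmas. Take any mean control $v$, run the sensor, and put $a^b=v^b-v^{\circ b}$. For a node $b$ of level $j$ let $E_b=\{M_k=b_k,\ 0\le k\le j\}$. While the messages follow $b$, we have
\begin{equation}\label{ek}
e_k=\Sigma_k^{-1/2}\int_{t_{k-1}}^{t_k}\Phi(t_k,s)Ba^b\,ds,\qquad 1\le k\le j.
\end{equation}
These vectors are deterministic. With $\mathcal N$ a standard Gaussian vector in $\mathbb R^d$, set
\[
\Lambda_b=\sum_{k=1}^j|e_k|,\qquad c_b=\prod_{k=1}^j e^{-L|e_k|-|e_k|^2/2},\qquad
\eta=\Big(\E\big[\big((|\mathcal N|-L/2)^+\big)^2\big]\Big)^{1/2}.
\]
Since $((r-L/2)^+)^2\le r^2e^{(r^2-L^2/4)/4}$ for $r\ge0$, we have
\begin{equation}\label{eta}
\eta\le Ce^{-L^2/32}.
\end{equation}

The first lemma says that, in the absence of an alarm, $W^j$ is almost a Brownian motion.

\begin{lemma}\label{thin}
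Let $b$ be a node of level $j$ with $\Lambda_b\le L/2$, and let $\Theta(W,\zeta_0)$ be square integrable. Then
\begin{align}
&c_b^{-1}\E\big[|\Theta(W^j,\zeta_0)|;E_b\big]\le\E\big[|\Theta(W,\zeta_0)|;E^\circ_b\big],\label{th1}\\
&\big|c_b^{-1}\E[\Theta(W^j,\zeta_0);E_b]-\E[\Theta(W,\zeta_0);E_b^\circ]\big|\le\eta\Lambda_b\big(\E|\Theta(W,\zeta_0)|^2\big)^{1/2}.\label{th2}
\end{align}
\end{lemma}

\begin{proof}
Use the deterministic vectors \eqref{ek} to define $h_k,W^k,z_k$, $k\le j$, on the whole probability space. For $l\ge k$ the shift $h_l$ vanishes on $[0,(t_k-\Delta)^+]$. Hence $S(t_k;W^k,\zeta_0)=S(t_k;W^j,\zeta_0)$. With $\gamma_k=e_k'z_k+L|e_k|$, it follows that
\[
E_b=\{S(t_k;W^j,\zeta_0)=b_k,\ 0\le k\le j\}\cap\{\zeta_k\le e^{-\gamma_k},\ 1\le k\le j\}.
\]
Integrating out $\zeta_1,\dots,\zeta_j$ replaces the second event by the weight
\[
\prod_k\min\{1,e^{-\gamma_k}\}=\omega\prod_ke^{-\gamma_k},\qquad\omega:=\prod_k\min\{1,e^{\gamma_k}\}\in(0,1].
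\]
Let $h=h_1+\dots+h_j$. Since $\int|\dot h_k|^2dt=|e_k|^2$,
\[
\sum_ke_k'z_k=\sum_k\int\dot h_k'\Big(dW+\sum_{l\le k}\dot h_l\,dt\Big)=\int\dot h'dW+\frac12\int|\dot h|^2dt+\frac12\sum_k|e_k|^2 .
\]
Thus $\prod_ke^{-\gamma_k}=c_b\,d\mathbb Q/d\PP$, where by the Cameron--Martin theorem $W^j=W+h$ is a $\mathbb Q$-Brownian motion independent of $\zeta_0$. We obtain
\[
c_b^{-1}\E[\Theta(W^j,\zeta_0);E_b]=\E^{\mathbb Q}\big[\omega\,\Theta(W^j,\zeta_0);\ S(t_k;W^j,\zeta_0)=b_k,\ k\le j\big].
\]
With $\omega$ replaced by $1$, the right side equals $\E[\Theta(W,\zeta_0);E_b^\circ]$. Applied to $|\Theta|$, this gives \eqref{th1}.

The vector $\mathcal N_k=\int\psi_kdW^j$ is standard Gaussian under $\mathbb Q$, and $|z_k-\mathcal N_k|\le\sum_{k<l\le j}|e_l|\le L/2$. Therefore
\[
1-\omega\le\sum_k\gamma_k^-\le\sum_k|e_k|\,(|\mathcal N_k|-L/2)^+ .
\]
The $L^2(\mathbb Q)$-norm of $1-\omega$ is thus at most $\eta\Lambda_b$, and the Cauchy--Schwarz inequality gives \eqref{th2}.
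\end{proof}

The second lemma is a stable form of uniqueness.

\begin{lemma}\label{stab}
There are $L$, $n$ and constants $\epsilon_*,C_*>0$ such that every mean control with $\cR(v)\le\epsilon_*$ satisfies
\[
\int_0^T|v^b-v^{\circ b}|dt\le C_*\cR(v)\qquad\text{for every leaf }b.
\]
\end{lemma}

\begin{proof}
The constants $C,C_0,\dots,C_3$ below depend on the data, on $S$ and on $v^\circ$, but not on $L$, $n$ or $v$. Put
\[
s_k=t_k^{-1/2}\max_b\int_{t_{k-1}}^{t_k}|a^b|dt\quad(1\le k\le n),\qquad U_j=\sum_{k>j}s_k\quad(0\le j\le n),
\]
where the maximum is over nodes of level $k-1$. By \eqref{ek}, $|e_k|\le C_0s_k$ along every node. Also $\sum_k\tau t_k^{-1/2}\le2\sqrt T$.

We record two identities. Let $b$ be a node of level $j$ with $\PP(E_b)>0$. By \eqref{dec} and \eqref{target}, on $[t_j,t_{j+1})$ we have
\begin{equation}\label{id1}
a^b(t)=\E(\Psi(t,X)|E_b)-\E(\Psi(t,X^\circ)|E^\circ_b)+r^b(t),\qquad
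\int_{t_j}^{t_{j+1}}|r^b|dt\le\frac{C\cR(v)}{\PP(E_b)} .
\end{equation}
Next, $Z[h_k](t)=\Phi(t,t_k)\Sigma_k^{1/2}e_k$ for $t\ge t_k$. Hence $\sum_{k\le j}Z[h_k](t)=\Phi(t,t_j)D_j$ for $t\ge t_j$. If $b$ is a node of level $l\ge j$, it follows that on $E_b$, for $t\in[t_j,t_{l+1}]$,
\begin{equation}\label{id2}
X(t)-X^\circ[W^l](t)=\int_{t_j}^t\Phi(t,s)Ba^b\,ds-\sum_{k=j+1}^lZ[h_k](t).
\end{equation}
Since $\|Z[h_k]\|\le C|e_k|$, the right side is bounded by $CU_j$.

\emph{Step 1: an a priori bound.} We find $C_1$ with the following property. Put
\[
\Lambda=2C_0C_1\sqrt T,\qquad p_*=\tfrac12p_0e^{-2L\Lambda}.
\]
If
\begin{equation}\label{cond}
L\ge2\Lambda,\qquad\eta\Lambda\le p_0/2,\qquad \tau\le1/C_1,\qquad\cR(v)\le\tau p_*,
\end{equation}
then $s_k\le C_1\tau t_k^{-1/2}$ for all $k$.

Suppose this bound holds for $k\le j$, and let $b$ be a node of level $j$. Then $\Lambda_b\le\Lambda$ and $c_b\ge e^{-2L\Lambda}$. By \eqref{th2} with $\Theta=1$,
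\begin{equation}\label{low}
c_b^{-1}\PP(E_b)\ge p_0/2,\qquad\PP(E_b)\ge p_*.
\end{equation}
By \eqref{th1}, $\E(\|X^\circ[W^j]\|\,|E_b)\le2p_0^{-1}\E\|X^\circ\|$. Now use \eqref{id1}, \eqref{id2} with $l=j$, and the boundedness of $F$. They give
\[
\int_{t_j}^{t_{j+1}}|a^b|dt\le C_2\tau\Big(1+\int_{t_j}^{t_{j+1}}|a^b|dt\Big),
\]
where $C_2$ does not depend on $C_1$. The choice $C_1=2C_2$ closes the induction. Under \eqref{cond}, therefore, $\Lambda_b\le\Lambda$ and \eqref{low} hold at every node.

\emph{Step 2: a backward inequality.} Assume \eqref{cond}. Fix a node $b$ of level $j$ and $t\in[t_j,t_{j+1})$. Write $\approx$ for equality up to an error of at most $C(LU_j+\eta U_0)$. At every node $\Lambda_b\le C_0U_0$. Lemma \ref{thin} and \eqref{id2} with $l=j$ give
\begin{equation}\label{ap1}
c_b^{-1}\PP(E_b)\approx\PP(E_b^\circ),\qquad c_b^{-1}\E[X(t);E_b]\approx\E[X^\circ(t);E_b^\circ].
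\end{equation}
Let $\bar b$ be a leaf extending $b$. Then $0\le1-c_{\bar b}/c_b\le2LC_0U_j$. Apply Lemma \ref{thin} at $\bar b$, and \eqref{id2} with $l=n-1$. Since $F(t,\cdot)$ is Lipschitz in the path after time $t$,
\begin{equation}\label{ap2}
c_b^{-1}\PP(E_{\bar b})\approx\PP(E_{\bar b}^\circ),\qquad c_b^{-1}\E[F(t,X);E_{\bar b}]\approx\E[F(t,X^\circ);E_{\bar b}^\circ].
\end{equation}
There are at most $1/p_0$ such leaves, and the events $E^\circ_{\bar b}$ partition $E^\circ_b$ up to a null set. The first relations in \eqref{ap1} and \eqref{ap2} thus give
\[
c_b^{-1}\PP\Big(E_b\setminus\bigcup_{\bar b}E_{\bar b}\Big)\approx0 .
\]
This event contains all later alarms. As $F$ is bounded, we may sum the second relation in \eqref{ap2} and obtain
\[
c_b^{-1}\E[F(t,X);E_b]\approx\E[F(t,X^\circ);E_b^\circ].
\]
Together with \eqref{ap1} and \eqref{low}, this shows that $\E(\Psi(t,X)|E_b)\approx\E(\Psi(t,X^\circ)|E_b^\circ)$. Insert this in \eqref{id1}, integrate in $t$ and maximize over $b$. We get
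\begin{equation}\label{back}
U_j-U_{j+1}\le\beta_{j+1}(U_j+\eta U_0)+C'\cR(v),\qquad\beta_k=C_3L\tau t_k^{-1/2},
\end{equation}
where $C'=C/(p_*\sqrt\tau)$.

\emph{Step 3: the choice of parameters.} By \eqref{eta}, we can fix $L$ so that the first two conditions in \eqref{cond} hold and
\[
e^{4C_3L\sqrt T}\,\eta\le\tfrac12 .
\]
Next fix $n$ so that $\tau\le1/C_1$ and $C_3L\sqrt\tau\le1/2$, and put $\epsilon_*=\tau p_*$. Then $\beta_k\le1/2$, so $(1-\beta_k)^{-1}\le e^{2\beta_k}$. By \eqref{back},
\[
U_j+\eta U_0\le e^{2\beta_{j+1}}\big(U_{j+1}+\eta U_0+C'\cR(v)\big).
\]
Since $U_n=0$ and $\sum_k\beta_k\le2C_3L\sqrt T$, iteration gives
\[
U_0\le e^{4C_3L\sqrt T}\big(\eta U_0+nC'\cR(v)\big)\le\tfrac12U_0+nC'e^{4C_3L\sqrt T}\cR(v).
\]
Finally, $\int_0^T|a^b|dt\le\sqrt T\,U_0$ for every leaf $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $L$ and $n$ from Lemma \ref{stab}. Suppose that $v^b=v^{\circ b}$ on every leaf. By induction on $k$, almost surely $e_k=0$, $W^k=W$ and $M_k=S(t_k)$. Hence $M=S$ and $X=X^\circ$. In particular, the given equilibrium remains an equilibrium for the new sensor.

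Conversely, every equilibrium has $\cR(v)=0$ by Lemma \ref{cons}. By Lemma \ref{stab}, $v^b=v^{\circ b}$ on every leaf. Thus $M=S$, $X=X^\circ$ and $u_i=v^M+\tilde u_i=u_i^\circ$.
\end{proof}

\begin{remark}
(1) Consider a designer who chooses a finite delayed signal and may also choose the equilibrium. By Theorem \ref{main}, every outcome she can obtain in this way is the unique equilibrium outcome for some sensor that reads the state-average.

(2) Our sensor is more general than the linear one of \cite{HW}. It is nonlinear and randomized, it has memory, and it reads $W$. We do not claim that a linear sensor suffices.
\end{remark}

\section{$\epsilon$-Nash Equilibrium for Games with Partial Observation}

We return to the $N$ agents \eqref{state}--\eqref{cost}. The sensor of Theorem \ref{main} is now fixed, and it reads $x^{(N)}$ in place of $X$. Its messages are no longer public. Agent $\mathcal A_i$ observes $W_i$ and
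\begin{equation}\label{obs}
dy_i(t)=HM(t)dt+dV_i(t),\qquad y_i(0)=0,
\end{equation}
where $H>1/\tau$ is the gain.

A strategy is a progressively measurable function of $(W_i,y_i)$. Let $u_i^b$ be the control it produces when $M$ is replaced in \eqref{obs} by the branch $b$. This is a function of $(W_i,V_i)$ alone. The strategy is admissible if each $u_i^b$ is square integrable. The closed-loop system is then well defined by induction over the grid, and $u_i=u_i^M$.

\medskip\noindent
\textbf{Problem (PO).} Each agent chooses an admissible strategy to minimize $\mathcal J_i$.

\begin{definition}
A profile of admissible strategies is an \emph{$\epsilon$-Nash equilibrium} if no agent can lower its cost by more than $\epsilon$ by changing its strategy. The other agents keep their strategies, so their controls respond to any change in the messages.
\end{definition}

Agent $\mathcal A_i$ can estimate $M_k$ by the element $\hat M_k$ of $\{0,\dots,J\}$ nearest to $y_i(t_k+1/H)-y_i(t_k)$. This increment is $M_k$ plus a centered Gaussian variable of variance $1/H$. For a bounded deterministic nonanticipating family $w$, let $\hat w_i$ be the strategy equal to $0$ on the intervals $[t_k,t_k+1/H)$ and to $w^{\hat M}$ elsewhere. On every branch, Chebyshev's inequality gives
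\begin{equation}\label{decode}
\E\int_0^T|\hat w_i^b-w^b|^2dt\le CH^{-1}\max_{\bar b}\|w^{\bar b}\|^2 .
\end{equation}
In this section constants may depend on the sensor. Put $\bar u_i=\tilde u_i+\hat v_i^\circ$.

\begin{theorem}\label{nash}
In the setting of Theorem \ref{main}, let $N\to\infty$ and $H\to\infty$ along any sequence.

\emph{(i)} The profiles $(\bar u_1,\dots,\bar u_N)$ are $\epsilon$-Nash equilibria of \emph{(\textbf{PO})} with $\epsilon\to0$, and they satisfy \eqref{mom} below.

\emph{(ii)} Consider any $\epsilon$-Nash equilibria with $\epsilon\to0$, not necessarily symmetric, such that
\begin{equation}\label{mom}
\max_{i,b}\E\Big(\int_0^T|u_i^b|^2dt\Big)^2\quad\text{stays bounded.}
\end{equation}
Then
\[
\PP(M\ne S)+\E\|x^{(N)}-X^\circ\|^2+\max_i\E\int_0^T|u_i-u_i^\circ|^2dt\longrightarrow0 .
\]
\end{theorem}

We need three lemmas. For a deterministic path $\xi$, let $\mathsf A_b(\xi)$ be the event that the sensor sends the branch $b$ when it is fed $Z[W]+\xi$. It depends on $\xi$ only through $\xi(t_1),\dots,\xi(t_{n-1})$.

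\begin{lemma}\label{couple}
\emph{(i)} The indicator of $\mathsf A_b(\xi)$ is continuous in these values as an element of $L^1(\PP)$.

\emph{(ii)} Let $\chi^b$ and $\rho^b$ be nonanticipating families of continuous paths, with $\chi$ deterministic and $\rho$ independent of $(W,\zeta)$. Let $\bar M$ and $M$ be the closed-loop messages for $Z[W]+\chi^b$ and for $Z[W]+\chi^b+\rho^b$. If $\chi$ stays bounded and $\|\rho^M\|\to0$ in probability, then $\PP(M\ne\bar M)\to0$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\begin{lemma}\label{foc}
For the equilibria in Theorem \ref{nash}(ii), put $v^b=\frac1N\sum_i\E u_i^b$. Let $(\bar M,X)$ be the limiting system of Section 2 with this mean control. Then
\[
\PP(M\ne\bar M)+\E\|x^{(N)}-X\|^2+\cR(v)\to0 .
\]
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

Let $J^\circ$ be the limiting cost of the chosen equilibrium.

\begin{lemma}\label{conv}
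Consider admissible profiles and agents $i$ for which $\PP(M\ne S)\to0$, $\E\|x^{(N)}-X^\circ\|^2\to0$ and $\E\int_0^T|u_i|^2dt$ stays bounded. Then
\[
\mathcal J_i\ge J^\circ+\frac{c_0}4\E\int_0^T|u_i-u_i^\circ|^2dt-o(1).
\]
If also $\E\int_0^T|u_i-u_i^\circ|^2dt\to0$, then $\mathcal J_i\to J^\circ$.
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

\begin{proof}[Proof of Theorem \ref{nash}]
(i) The bound \eqref{mom} holds because $v^\circ$ is bounded and $\tilde u_i$ is Gaussian. By independence and \eqref{decode}, the state-average on the branch $b$ is $Z[W]+\chi^{\circ b}+\rho^b$, where
\[
\E\|\rho^b\|^2\le C(N^{-1}+H^{-1}).
\]
Lemma \ref{couple} gives $\PP(M\ne S)\to0$, and hence $\E\|x^{(N)}-X^\circ\|^2\to0$. By \eqref{decode} and Lemma \ref{conv}, $\mathcal J_i\to J^\circ$.

A profitable deviation therefore has $\E\int_0^T|u_i|^2dt\le C$. It adds $\frac1N\int_0^t\Phi(t,s)B(u_i^b-\bar u_i^b)ds$ to $\rho^b$. On the realized branch this term is $O(1/N)$ in $L^2$. So Lemmas \ref{couple} and \ref{conv} apply again, and the deviator's cost is at least $J^\circ-o(1)$. This holds for every sequence of profitable deviations, which proves (i).

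(ii) By Lemmas \ref{foc} and \ref{stab}, $\|\chi^b-\chi^{\circ b}\|\to0$ for every leaf $b$. We have $\{S=b\}=\mathsf A_b(\chi^{\circ b})$ and $\{\bar M=b\}=\mathsf A_b(\chi^b)$. Lemma \ref{couple}(i) gives $\PP(\bar M\ne S)\to0$. Since $\chi$ stays bounded, $\E\|X-X^\circ\|^2\to0$. With Lemma \ref{foc}, this proves the first two limits.

Suppose that one agent switches to $\bar u_i$. On every branch the state-average changes by $O(1/N)$ in $L^2$. By Lemma \ref{couple}(ii) the first two limits persist, so by Lemma \ref{conv} that agent's cost tends to $J^\circ$. The $\epsilon$-Nash property gives $\max_i\mathcal J_i\le J^\circ+o(1)$. The lower bound in Lemma \ref{conv} now gives the third limit.
\end{proof}

\section{Mean-Field LQG Games with Small Common Noise}

Replace $\tilde\sigma$ by $\nu\tilde\sigma$, $\nu\ge0$, and take $S\equiv1$. For $\xi\in C([0,T];\mathbb R^d)$, let $\mathcal T_\nu(\xi)$ be the path $\chi$ in \eqref{chi} driven by $v(t)=\E\Psi(t,\xi+\nu Z[W])$. The proof of Lemma \ref{cons} does not use nondegeneracy. Hence the equilibrium state-averages are exactly the processes $\xi+\nu Z[W]$ with $\xi=\mathcal T_\nu(\xi)$, also when $\nu=0$. The maps $\mathcal T_\nu$ are continuous, and they are compact by the Arzel\`a--Ascoli theorem.

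\begin{corollary}\label{small}
Let \emph{(H1)--(H2)} hold. Let $\xi^\circ$ be an equilibrium of the game without common noise that is an isolated fixed point of $\mathcal T_0$ with nonzero Leray--Schauder index. For every small $\nu>0$ there is a sensor for which \emph{(\textbf{LPF})} has a unique equilibrium $X_\nu$, and $\E\|X_\nu-\xi^\circ\|^2\to0$ as $\nu\to0$.
\end{corollary}

\begin{proof}
We have $\sup_\xi\|\mathcal T_\nu(\xi)-\mathcal T_0(\xi)\|\le C\nu$. By homotopy invariance of the degree, $\mathcal T_\nu$ has fixed points $\xi_\nu\to\xi^\circ$. Apply Theorem \ref{main} to $\xi_\nu+\nu Z[W]$.
\end{proof}

We finish by showing that the sensor must react to play. Take $d=T=1$, a constant $\tilde\sigma=\nu$, and
\begin{equation}\label{ex}
\begin{gathered}
dx_i=u_i\,dt+\nu\,dW,\quad x_i(0)=0,\qquad
J_i=\frac12\E\Big[\int_0^1u_i^2dt+\big(x_i(1)-g(X(1))\big)^2\Big],\\
g(x)=\max\{-1,\min\{4x,4\}\}.
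\end{gathered}
\end{equation}
Under partial filtration the equilibria are the constant controls $\mu$ with $2\mu=\E g(\mu+\nu W(1))$. For $\nu=0$ the roots are $-\frac12$, $0$ and $2$. The root $0$ is unstable, since the best response has slope $2$ there. Put $\Gamma(x)=\int_0^xg$. The root $2$ is the unique minimizer of the potential $x^2-\Gamma(x)$.

For small $\nu>0$ there is a root near each of the three values. By Theorem \ref{main}, each of them can be made the unique equilibrium.

By an \emph{exogenous information structure} we mean any fixed filtration $\mathcal G_t$ for the representative agent, generated by functions of $(W,\zeta)$ and of independent private noise. An equilibrium is then a square integrable $\mathcal G$-progressive control that is optimal against $X(1)=\E(x_i(1)|W,\zeta)$. The next result adapts the potential argument of Ui \cite{ui}.

\begin{prop}\label{exo}
Under every exogenous information structure, the game \eqref{ex} has an equilibrium with $\E|X(1)-2|^2\le25\nu^2$. For small $\nu$, therefore, no such structure makes the equilibrium near $-\frac12$, or the one near $0$, unique.
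\end{prop}
\begin{proof} See Appendix E. \end{proof}

\section{Appendix}

\textbf{Appendix A. Proof of Lemma \ref{cons}.} (i) For fixed $X$ and $M$, the cost is strictly convex in the control. Its minimizer is characterized by
\begin{equation}\label{mp}
Ru_i+B'\E\big(p[x_i,X](t)\,|\,\mathcal F^{w_i}_t\vee\cH_t\big)=0 .
\end{equation}
In an equilibrium, $\E(u_i|W,\zeta)=v^M$, and hence $\E(x_i|W,\zeta)=X$. Conditioning \eqref{mp} on $\cH_t\subset\sigma(W,\zeta)$ gives $\cR(v)=0$.

Conversely, let $\cR(v)=0$. The control $v^M+\tilde u_i$ has the state $X+\tilde x_i$. Add the optimality condition for $\tilde u_i$ to the equation $\cR(v)=0$, and use the independence of $W_i$ and $(W,\zeta)$. This gives \eqref{mp}. Since the minimizer is unique, (i) follows.

(ii) Write $p=p[X,X]$ and $q=p-\Pi X$, and let a hat denote conditioning on $\cH_t$ at the current time. Put $r=Rv^M+B'\hat p$, so that
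\[
Bv^M=-\mathbb B(\Pi\hat X+\hat q)+BR^{-1}r .
\]
By \eqref{ric}, $q(T)=-Gg_0(X(T))$ and
\[
dq=\big[-A'q+\Pi\mathbb B\hat q+\Pi\mathbb B\Pi(\hat X-X)+Qf_0(X)-\Pi m-\Pi BR^{-1}r\big]dt-\Pi\tilde\sigma dW .
\]
Condition this equation on $\cH_t$ over the interval $[t,T]$. The stochastic integral drops out because the sensor does not use future increments of $W$. The term in $\hat X-X$ drops out by the tower property. We are left with a linear ordinary differential equation for $s\mapsto\E(q(s)|\cH_t)$.

Let $\Phi_1$ be the transition matrix of $A-\mathbb B\Pi'$. Define $K=-R^{-1}B'\Pi$ and
\[
F(t,X)=R^{-1}B'\Big[\Phi_1(T,t)'Gg_0(X(T))+\int_t^T\Phi_1(s,t)'\big(Qf_0(X)-\Pi m\big)ds\Big].
\]
Solving the linear equation gives
\[
v^M(t)-\E(\Psi(t,X)|\cH_t)=R^{-1}r(t)-R^{-1}B'\E\Big(\int_t^T\Phi_1(s,t)'\Pi BR^{-1}r\,ds\,\Big|\,\cH_t\Big).
\]
The upper bound in \eqref{dec} is immediate. The lower bound follows from Gronwall's inequality applied backward to $\E|r(t)|$. The bounds on $K$ and $F$ follow from (H1)--(H2). \hfill$\Box$

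\medskip\noindent
\textbf{Appendix B. Proof of Lemma \ref{couple}.} (i) Along a fixed branch, $e_k$ and $h_k$ are deterministic affine functions of the values of $\xi$. The event $\mathsf A_b(\xi)$, if not empty, is a finite intersection of events of two kinds.

The first kind is a test in \eqref{sens2} or its complement. Its indicator is continuous in $L^1$, because $\zeta_k$ is uniform and independent of $W$. The second kind is $\{S(t_k;W+h,\zeta_0)=b_k\}$. Its indicator is continuous in $L^1$ as a function of $h$ in the Cameron--Martin norm. Indeed, this is clear for bounded continuous functions of $(W,\zeta_0)$. It extends to bounded Borel functions by approximation in $L^2$, since the Cameron--Martin densities are bounded in $L^2$ for bounded $h$.

(ii) By nonanticipation, $\{M=b\}=\mathsf A_b(\chi^b+\rho^b)$ and $\{\bar M=b\}=\mathsf A_b(\chi^b)$. By independence, for $0<\kappa\le1$,
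\[
\PP(M\ne\bar M)\le\PP(\|\rho^M\|>\kappa)+\sum_b\sup_{\|\xi\|\le\kappa}\PP\big(\mathsf A_b(\chi^b+\xi)\setminus\mathsf A_b(\chi^b)\big).
\]
The continuity in (i) is uniform on bounded subsets of $\mathbb R^{d(n-1)}$. Hence the sum tends to zero with $\kappa$, uniformly for bounded $\chi$. \hfill$\Box$

\medskip\noindent
\textbf{Appendix C. Proof of Lemma \ref{foc}.} There are finitely many branches, and on each of them the controls $u_i^b$ are independent across $i$. By \eqref{mom}, $\chi$ stays bounded, and the state-average on the branch $b$ is $Z[W]+\chi^b+\rho^b$, where
\begin{equation}\label{lln}
\E\|\rho^b\|^2+\E\int_0^T\Big|\frac1N\sum_iu_i^b-v^b\Big|^2dt\le\frac CN .
\end{equation}
Lemma \ref{couple} gives $\PP(M\ne\bar M)\to0$, and hence $\E\|x^{(N)}-X\|^2\to0$.

Let $w$ be a deterministic nonanticipating family with $|w|\le1$, and let $0<\lambda\le1$. Suppose that $\mathcal A_i$ deviates to $u_i-\lambda\hat w_i$. All error terms below are uniform in $i$ and $w$. On each branch the state-average changes by at most $C/N$. By Lemma \ref{couple}, the new messages agree with $\bar M$, and so with $M$, outside an event of probability $o(1)$. By \eqref{mom}, the random cost on each branch is bounded in $L^2$, before and after the deviation. That event therefore contributes $o(1)$ to the expected cost.

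Expanding the quadratic cost on each fixed branch, we find that the change in $\mathcal J_i$ is at most
\[
-\lambda\E\int_0^T(\hat w_i^M)'\big(Ru_i+B'p[x_i,x^{(N)}]\big)dt+C\lambda^2+o(1).
\]
This change is at least $-\epsilon$. With \eqref{decode}, we obtain
\[
\E\int_0^T(w^M)'\big(Ru_i+B'p[x_i,x^{(N)}]\big)dt\le C\lambda+o(1)/\lambda .
\]
Average over $i$, using that $p$ is affine in its first argument. By \eqref{lln} and the limits already proved,
\[
\E\int_0^T(w^{\bar M})'\big(Rv^{\bar M}+B'p[X,X]\big)dt\le C\lambda+o(1)/\lambda .
\]
The supremum of the left side over $w$ is $\cR(v)$. Pass to the limit, and then let $\lambda\to0$. \hfill$\Box$

\medskip\noindent
\textbf{Appendix D. Proof of Lemma \ref{conv}.} Let $J_i^\circ(u_i)$ be the cost of the process $u_i$ with $x^{(N)}$ replaced by $X^\circ$. The hypotheses and the Cauchy--Schwarz inequality give $\mathcal J_i-J_i^\circ(u_i)\to0$. This proves the last assertion.

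Put $a=u_i-u_i^\circ$ and $r=Ru_i^\circ+B'p[x_i^\circ,X^\circ]$, where $x_i^\circ$ is the equilibrium state. Expanding the cost,
\[
J_i^\circ(u_i)-J^\circ\ge\E\int_0^T\Big(a'r+\frac{c_0}2|a|^2\Big)dt .
\]
Let $\pi$ be the projection onto the ball of radius $\kappa$. Considering $|a|\le\kappa$ and $|a|>\kappa$ separately, we get
\[
a'r+\frac{c_0}4|a|^2\ge\pi(a)'r-\frac{|r|^2}{c_0}\mathbf 1_{\{|r|>c_0\kappa/4\}} .
\]
On $\{M=S\}$ we have $a=u_i^S-u_i^\circ$. The latter process is adapted to $(W_i,V_i,S)$. By \eqref{mp} and the independence of $V_i$, $\E\int_0^T\pi(u_i^S-u_i^\circ)'r\,dt=0$. Hence
\[
\E\int_0^T\pi(a)'r\,dt\ge-2\kappa\,\E\Big[\mathbf 1_{\{M\ne S\}}\int_0^T|r|dt\Big]=-o(1).
\]
Let $\kappa\to\infty$ after passing to the limit. \hfill$\Box$

\medskip\noindent
\textbf{Appendix E. Proof of Proposition \ref{exo}.} Drop the index $i$, and write $x,X,W$ for the terminal values. If $g(X)$ is replaced by a bounded $(W,\zeta)$-measurable variable $\gamma$, the optimal control satisfies
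\[
(2-t)u(t)=\E(\gamma-\nu W|\mathcal G_t)-\int_0^tu\,ds,\qquad
x=\nu W+\int_0^1\frac{\E(\gamma-\nu W|\mathcal G_t)}{(2-t)^2}dt .
\]
So $x$ is nondecreasing in $\gamma$, and $u$ is continuous in $\gamma$ in $L^2$.

Start with $\gamma_0=4$. Let $u^{l+1}$ be the response to $\gamma_l$, and put $\gamma_{l+1}=g(X^{l+1})$. The sequence $\gamma_l$ is bounded and decreasing. Hence $u^l$ converges in $L^2$ to an equilibrium $u$.

Consider the potential
\[
\mathcal P(u)=\E\Big[\frac12\int_0^1u^2dt+\frac12x^2-\Gamma(X)\Big].
\]
By convexity, $\Gamma(X)\ge\Gamma(X^l)+\gamma_l(X-X^l)$ for $l\ge1$. Since $\E[\gamma_lX]=\E[\gamma_lx]$, the optimality of $u^{l+1}$ gives $\mathcal P(u^{l+1})\le\mathcal P(u^l)$. Similarly, the bound $\Gamma(X)\ge4X-2$ and a comparison of $u^1$ with the constant control $2$ give $\mathcal P(u^1)\le-2+\nu^2/2$. By Jensen's inequality, the limit therefore satisfies
\[
-2+\frac{\nu^2}2\ge\mathcal P(u)\ge\E\Big[\frac12(X-\nu W)^2+\frac12X^2-\Gamma(X)\Big].
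\]
The function $x^2-\Gamma(x)+2$ equals $x^2+x+\frac{17}8$ for $x\le-\frac14$, equals $2-x^2$ on $[-\frac14,1]$, and equals $(x-2)^2$ for $x\ge1$. In each case it is at least $(x-2)^2/5$. Hence
\[
\tfrac15\E|X-2|^2\le\nu\E[W(X-2)]\le\nu\big(\E|X-2|^2\big)^{1/2},
\]
which is the claim. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{bab} S. Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140, 2026.

\bibitem{bz} D. Basak and Z. Zhou. Diffusing coordination risk. \emph{American Economic Review}, \textbf{110}, 271--297, 2020.

\bibitem{cdl} R. Carmona, F. Delarue and D. Lacker. Mean field games with common noise. \emph{Ann. Probab.}, \textbf{44}, 3740--3803, 2016.

\bibitem{cd} A. Cecchin and F. Delarue. Selection by vanishing common noise for potential finite state mean field games. \emph{Comm. Partial Differential Equations}, \textbf{47}, 89--168, 2022.

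\bibitem{cdi} A. Cecchin and J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842, 2026.

\bibitem{dft} F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. \emph{Stochastic Process. Appl.}, \textbf{130}, 1000--1040, 2020.

\bibitem{ft} R. Foguen Tchuendom. Uniqueness for linear-quadratic mean field games with common noise. \emph{Dyn. Games Appl.}, \textbf{8}, 199--210, 2018.

\bibitem{HW} J. Huang and S. Wang. A class of mean-field LQG games with partial information. arXiv preprint, March 2014.

\bibitem{hmc} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, \textbf{6}, 221--251, 2006.

\bibitem{km} A. Kajii and S. Morris. The robustness of equilibria to incomplete information. \emph{Econometrica}, \textbf{65}, 1283--1309, 1997.

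\bibitem{kst} F. Koessler, M. Scarsini and T. Tomala. Information design and full implementation in nonatomic games. arXiv:2502.05920, 2025.

\bibitem{ksu} A. Koh, S. Sanguanmoo and K. Uzui. Informational puts. Preprint, 2024.

\bibitem{ll} J. M. Lasry and P. L. Lions. Mean field games. \emph{Japan J. Math.}, \textbf{2}, 229--260, 2007.

\bibitem{mot} S. Morris, D. Oyama and S. Takahashi. Implementation via information design in binary-action supermodular games. \emph{Econometrica}, \textbf{92}, 775--813, 2024.

\bibitem{sc} N. \c{S}en and P. E. Caines. Mean field games with partial observation. \emph{SIAM J. Control Optim.}, \textbf{57}, 2064--2091, 2019.

\bibitem{ui} T. Ui. Robust equilibria of potential games. \emph{Econometrica}, \textbf{69}, 1373--1380, 2001.

\end{thebibliography}
\end{document}
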